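# A Short Convergence Proof for Outer Approximation in Convex Mixed-Integer Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuchlbauer, Liers and Stingl solve mixed-integer robust optimization problems by an outer approximation method whose cutting planes come from a bundle method with inexact worst-case evaluations. Their analysis imports the convergence theory of non-convex bundle methods. We give a short, self-contained proof of both of their theorems. As in their work, the functions are convex in the continuous decisions, the uncertainty set is compact, and no concavity in the uncertainty is required.

First, on a bounded level set, the bundle method yields, possibly in the limit, separate subgradients of objective, constraint and penalty that satisfy an approximate optimality condition. Second, given such subgradients and valid extensions to the integer variables, outer approximation stops after finitely many iterations. It then detects infeasibility or returns a point that is feasible and optimal up to tolerances. The proof rests on two quadratic estimates for the downshifted cutting planes.

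**Keywords** Robust optimization · Mixed-integer nonlinear optimization · Outer approximation · Bundle method

**Mathematics Subject Classification** 90C17 · 90C11 · 90C25

## 1 Introduction

Many planning problems combine discrete decisions, nonlinear constraints and uncertain data. Robust optimization asks for decisions that satisfy constraints $V_i(x,y,u)\le 0$ for all parameters $u$ in an uncertainty set $\mathcal U$. With the total violation $V=\sum_i V_i^+$, where $t^+=\max\{t,0\}$, the task reads

$$\min\ C(x,y)\quad\text{s.t.}\quad G(x,y):=\max_{u\in\mathcal U}V(x,y,u)\le 0,\quad x\in X,\ y\in Y\cap\mathbb Z^{n_y}.\tag{P}$$

The function $G$ is nonsmooth. Without concavity in $u$, it can usually be evaluated only approximately.

Outer approximation (OA) goes back to Duran and Grossmann [3] and Fletcher and Leyffer [4]. It alternates between continuous subproblems and a mixed-integer linear master problem. For nonsmooth functions, its finite convergence depends on subgradients that satisfy the optimality conditions of the subproblems. We refer to [16] for a recent method of this type and to [15] for the cycling that inexact subproblem solutions can cause. Delfino and de Oliveira [2] obtain suitable subgradients from a bundle method with exact evaluations.

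Kuchlbauer, Liers and Stingl [10] extend this approach to inexact worst cases, and Kuchlbauer [8] treats a generalized convex variant. The result of [10] has two parts. The adaptive bundle method of [9] generates the required subgradients [10, Theorem 4.1], and OA with these subgradients converges finitely [10, Theorem 5.1].

Most of the difficulty lies in the first part, for which the proof in [10] is the only one we know. That proof takes convergent subsequences from the proofs of six statements in [9] and in Noll [13], which treat non-convex functions. It then introduces two upper envelope models, imports their properties from [9], and passes to the limit in three $\epsilon$-subdifferentials.

**Our Contribution** We prove both theorems for the algorithms and the convex setting of [10], without using any convergence result for bundle methods. Two estimates replace the machinery above.

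- The downshift of a cutting plane is *at most* quadratic in the step. Hence the proximity control parameter is bounded over the whole run. The case of a diverging parameter, which the non-convex theory must handle, does not occur.
- The gap of a cutting plane at the serious iterate is *at least* quadratic in the step. Hence planes that keep a positive weight in the limit come from nearby points and from sufficiently bad realizations of $u$. One application of Carathéodory's theorem then identifies all three subgradients in all termination cases.

The tools are classical. Boundedness of proximal parameters under quadratic error bounds is used for other bundle methods in [5, 14]. Our treatment of null steps is Kelley's compactness argument [6]. Using the gap as a measure of locality goes back to Mifflin [12] and Kiwiel [7], and limit arguments of Carathéodory type appear in [7, 11]. The splitting of the aggregate subgradient is taken from [2, 10]. The final OA argument is that of [4, 10], with its two cases merged. Our contribution is to show that these elementary tools suffice for the inexact method.

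**Structure** Section 2 fixes the setting. Section 3 proves the theorem on the bundle method, and Sect. 4 proves finite convergence of OA. The bundle method is listed in Appendix A.

## 2 The Robust Problem and Its Continuous Subproblems

Let $X=[\underline x,\overline x]\subseteq\mathbb R^{n_x}$ be a full-dimensional box, and let $Y$ and $\mathcal U\neq\emptyset$ be compact. Then $Y_{\mathbb Z}:=Y\cap\mathbb Z^{n_y}$ is finite. The functions $C$ and $V_i$ are locally Lipschitz continuous, so $G$ is continuous.

**Assumption 2.1** For all $y\in Y_{\mathbb Z}$, $u\in\mathcal U$ and $i$, the functions $C(\cdot,y)$ and $V_i(\cdot,y,u)$ are convex on $\mathbb R^{n_x}$.

This is the convexity in $x$ from [10, Assumption 3.1]. Trial iterates may leave $X$, so we read it on the whole space, as it is used in [10, (31) and Remark 4.1]. The joint subgradients in that assumption enter only in Sect. 4.

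For fixed $y$, the subproblem $NLP(y)$ minimizes $C(\cdot,y)$ over $X$ subject to $G(\cdot,y)\le0$. The feasibility problem $F(y)$ minimizes $G(\cdot,y)$ over $X$. We suppress $y$ until Sect. 4. With $P_X(x)=\sum_i\max\{0,x_i-\overline x_i,\underline x_i-x_i\}$ and penalty parameters $\psi,\psi_X>0$, the bundle method minimizes

$$f(x)=\max_{u\in\mathcal U}v(x,u),\qquad v(x,u)=C(x)+\psi V(x,u)+\psi_XP_X(x)\tag{1}$$

over $\mathbb R^{n_x}$. The choice $C\equiv0$, $\psi=1$ covers $F(y)$. For $t\le G(x)$, we put

$$D(x,t):=\operatorname{conv}\{s\mid s\in\partial_xV(x,u),\ u\in\mathcal U,\ V(x,u)\ge t\}.$$

The subgradient inequality has three immediate consequences.

- **(S1)** On bounded sets, the subgradients of $C$, $P_X$ and $V(\cdot,u)$ are bounded, uniformly in $u$. To see this for a subgradient $s\ne0$ at $x$, evaluate the inequality at $x+s/\|s\|$.
- **(S2)** If $s_i\in\partial_xV(z_i,u_i)$ and $(s_i,z_i,u_i)\to(s,z,u)$, then $s\in\partial_xV(z,u)$. The same holds for $C$ and $P_X$.
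- **(S3)** If $s\in D(x,t)$, then $t+s^T(z-x)\le G(z)$ for all $z$.

## 3 Subgradients from the Adaptive Bundle Method

We first describe the method [10, Algorithm 2] with stopping tolerance $0$. Its parameters are collected in Algorithm 2 in Appendix A.

Given a point $z$ and a precision $\epsilon>0$, an oracle returns $u_z\in\mathcal U$ with

$$f_a(z):=v(z,u_z)+\epsilon\ \ge\ f(z).$$

The approximate subdifferential of $G$ at $z$ is $\tilde\partial_aG(z):=D(z,V(z,u_z))$.

The method has an outer loop of serious iterates $x_j$. At each of them, an inner loop generates trial iterates $x^1,x^2,\dots$. We omit the index $j$ from inner loop quantities and write $x^0=x_j$ and $d_l=x^l-x_j$. A trial iterate $x^l$, $l\ge1$, is evaluated with precision $\epsilon''\|d_l\|^2$, and it keeps this evaluation if it becomes serious. If $\epsilon_j$ denotes the precision used for $x_j$, then

$$w_j:=V(x_j,u_{x_j})\in[G(x_j)-\epsilon_j/\psi,\ G(x_j)],\qquad \epsilon_{j+1}=\epsilon''\|x_{j+1}-x_j\|^2.\tag{2}$$

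At $x^l$, the method chooses

$$s^l=(s_C^l,s_G^l,s_X^l)\in\partial C(x^l)\times\tilde\partial_aG(x^l)\times\partial P_X(x^l),\qquad g_l=s_C^l+\psi s_G^l+\psi_Xs_X^l.$$

It forms the tangent $t_l(z)=f_a(x^l)+g_l^T(z-x^l)$ and the cutting plane $m_l=t_l-r_l$. The formula for the downshift $r_l$ is not restated in [10]. For a fixed $c>0$, we admit both customary formulas (cf. [1, 13]) and every value between them:

$$\big(t_l(x_j)-f_a(x_j)+c\|d_l\|^2\big)^+\ \le\ r_l\ \le\ \big(t_l(x_j)-f_a(x_j)\big)^++c\|d_l\|^2.\tag{3}$$

We call $e_l:=f_a(x_j)-m_l(x_j)$ the *gap* of the plane. Then $r_0=e_0=0$ and

$$m_l(z)=f_a(x_j)-e_l+g_l^T(z-x_j),\qquad e_l\ge\max\{c\|d_l\|^2,\ f_a(x_j)-t_l(x_j)\}.\tag{4}$$

The working model is $\phi_k=\max_{0\le l<k}m_l$. The trial iterate $x^k$ minimizes

$$\phi_k(z)+\tfrac12(z-x_j)^TH_k(z-x_j),\qquad H_k=Q_j+\tau_kI\succ0.\tag{5}$$

Here $Q_j$ is symmetric with $\|Q_j\|\le q$, and $\tau_k>0$ is the proximity control parameter. By optimality, the aggregate subgradient $g_k^*:=-H_kd_k$ is a convex combination of the slopes of the planes that are active at $x^k$. We fix such weights $\lambda_l^k$ and apply them to the triples $s^l$ as well:

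$$g_k^*=\sum_{l<k}\lambda_l^kg_l,\qquad s_k^*:=\sum_{l<k}\lambda_l^ks^l.\tag{6}$$

The method stops if $g_k^*=0$. The predicted decreases of first and second order are

$$\delta_k=f_a(x_j)-\phi_k(x^k),\qquad\Delta_k=\delta_k-\tfrac12d_k^TQ_jd_k.$$

If the method does not stop, it uses the ratios

$$\rho_k=\frac{f_a(x_j)-f_a(x^k)}{\Delta_k},\qquad\tilde\rho_k=\frac{f_a(x_j)-m_k(x^k)-\frac12d_k^TQ_jd_k}{\Delta_k}\tag{7}$$

and thresholds $0<\gamma<\tilde\gamma<1$. If $\rho_k\ge\gamma$, then $x_{j+1}=x^k$. Otherwise a null step adds $m_k$ to the model, and it doubles $\tau_k$ exactly if $\tilde\rho_k\ge\tilde\gamma$.

An *output sequence* is a sequence of iterations $(j,k)$ along which $\delta_k\to0$ and $x_j$ converges to a point $\bar x$, and which has the following form.

- *Case 1: the method stops.* The sequence repeats the last iteration.
- *Case 2: an inner loop is infinite.* The sequence is a subsequence of that loop.
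- *Case 3: the outer loop is infinite.* Along the sequence, $j\to\infty$.

The output consists of $\bar x$, the values $\tilde G=\lim w_j$ and $\epsilon_G=\lim\epsilon_j/\psi$, and a cluster point $(\alpha,\tilde\xi,\zeta)$ of $s_k^*$. The following result contains [10, Theorem 4.1].

**Theorem 3.1** *Let Assumption 2.1 hold, and let $\Omega=\{x\mid f(x)\le f_a(x_1)\}$ be bounded. Then every run of Algorithm 2 has an output sequence. Along every output sequence, $s_k^*$ is bounded, the limits $\tilde G$ and $\epsilon_G$ exist, and $0\le G(\bar x)-\tilde G\le\epsilon_G$, with $\epsilon_G=0$ in Case 3. Every cluster point $(\alpha,\tilde\xi,\zeta)$ of $s_k^*$ satisfies*

$$\alpha\in\partial C(\bar x),\quad\tilde\xi\in D(\bar x,\tilde G)\subseteq\tilde\partial_aG(\bar x),\quad\zeta\in\partial P_X(\bar x),\quad\alpha+\psi\tilde\xi+\psi_X\zeta=0.\tag{8}$$

We collect all estimates in one lemma.

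**Lemma 3.1** *Under the assumptions of Theorem 3.1, there are constants $\nu_0,L>0$ such that the following holds throughout the run.*

*(a) $\delta_k\ge\sum_{l<k}\lambda_l^ke_l+\nu_0\|d_k\|^2$ and $2\Delta_k\ge\delta_k+\tau_k\|d_k\|^2$.*

*(b) $x_j\in\Omega$, and $x^k$, $s^l$, $g_l$, $e_l$ and $\tau_k$ are bounded uniformly in $j,k,l$.*

*(c) $\|d_l\|\le L\sqrt{e_l}$ and $V(x^l,u_{x^l})\ge w_j-L\sqrt{e_l}$ for every plane $m_l$.*

*Proof* (a) Let $\nu_0$ be the smaller of $\nu$ and the least eigenvalue of $Q_1+\tau_1^\#I$. Then $H_k\succeq\nu_0I$, by Step 4 of Algorithm 2, by $T-q>\nu$, and because $\tau_k$ does not decrease within an inner loop. Only active planes carry weight, so (4) and (6) give

$$\delta_k=\sum_{l<k}\lambda_l^k(e_l-g_l^Td_k)=\sum_{l<k}\lambda_l^ke_l+d_k^TH_kd_k.$$

This proves the first inequality. Since $e_l\ge0$, it also gives

$$2\Delta_k=2\delta_k-d_k^TH_kd_k+\tau_k\|d_k\|^2\ge\delta_k+\tau_k\|d_k\|^2.$$

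In particular, $\Delta_k>0$ unless the method stops.

(b) Serious steps decrease $f_a$, and $f\le f_a$. Hence $x_j\in\Omega$, and $g_0$ is bounded by (S1). From $\phi_k\ge m_0$, we get

$$\nu_0\|d_k\|^2\le\delta_k\le\|g_0\|\,\|d_k\|.\tag{9}$$

So the trial iterates are bounded, and by (S1) so are all $s^l$ and $g_l$.

For $l\ge1$, convexity of $C$ and $P_X$ together with (S3) yields $t_l(x_j)\le f(x_j)+\epsilon''\|d_l\|^2$. By (3) and $f\le f_a$, therefore,

$$r_l\le(c+\epsilon'')\|d_l\|^2.\tag{10}$$

Thus $e_l=f_a(x_j)-f_a(x^l)+g_l^Td_l+r_l$ is bounded, because $f_a(x_j)\le f_a(x_1)$ and $f_a(x^l)\ge\min f>-\infty$.

In a null step, (7), (10) and (a) give

$$\tilde\rho_k=\rho_k+\frac{r_k-\frac12d_k^TQ_jd_k}{\Delta_k}<\gamma+\frac{2c+2\epsilon''+q}{\tau_k}.$$

So $\tau_k$ is doubled only if $\tau_k<\hat\tau:=(2c+2\epsilon''+q)/(\tilde\gamma-\gamma)$. Every inner loop starts with a value of at most $\max\{\tau_1^\#,T\}$. Hence $\tau_k\le\max\{\tau_1^\#,T,2\hat\tau\}$.

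(c) The first inequality follows from (4). The second is trivial for $l=0$. For $l\ge1$, (4) gives

$$e_l\ge v(x_j,u_{x_j})-v(x^l,u_{x^l})-\epsilon''\|d_l\|^2+g_l^Td_l\ge\psi\big(w_j-V(x^l,u_{x^l})\big)-L_1\|d_l\|.$$

The constant $L_1$ exists by (b), because $C$ and $P_X$ are Lipschitz continuous on bounded sets. As $e_l$ is bounded, both $e_l$ and $\|d_l\|$ are at most a constant times $\sqrt{e_l}$. □

*Proof of Theorem 3.1* We first find an output sequence and then identify the output.

**Claim 3.1** *There is an output sequence. In Case 3, $\epsilon_j\to0$.*

*Proof* In Case 1, $g_k^*=0$ implies $d_k=0$, so $\delta_k=0$ by (9).

In Case 2, the bounded parameter $\tau_k$ is doubled only finitely often. So for large $k$ we have $\tilde\rho_k<\tilde\gamma$, which gives, for all $l<k$,

$$(1-\tilde\gamma)\Delta_k<m_k(x^k)-\phi_k(x^k)\le m_k(x^k)-m_l(x^k)=e_l-e_k+(g_k-g_l)^Td_k.$$

Choose a subsequence along which the bounded vectors $(e_k,g_k)$ converge, and let $l$ be the predecessor of $k$ in it. Then $\delta_k\le2\Delta_k\to0$ along this subsequence.

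In Case 3, let $k(j)$ be the last index of the $j$th inner loop. The values $f_a(x_j)$ decrease and are bounded below, so

$$\tfrac\gamma2\,\delta_{k(j)}\le\gamma\Delta_{k(j)}\le f_a(x_j)-f_a(x_{j+1})\to0.$$

A subsequence along which $x_j\in\Omega$ converges is an output sequence. By (2) and (9), $\epsilon_{j+1}\le\epsilon''\delta_{k(j)}/\nu_0\to0$. □

**Claim 3.2** *Every output sequence has the properties stated in Theorem 3.1.*

*Proof* In Cases 1 and 2, the index $j$ is fixed, so $\tilde G=w_j$ and $D(\bar x,\tilde G)=\tilde\partial_aG(\bar x)$. In Case 3, (2) and $\epsilon_j\to0$ give $\tilde G=G(\bar x)$. Then $D(\bar x,\tilde G)\subseteq\tilde\partial_aG(\bar x)$ for every choice of $u_{\bar x}$. In all cases, the bounds on $G(\bar x)-\tilde G$ follow from (2).

By Lemma 3.1(b), $s_k^*$ and $H_k$ are bounded. We pass to a subsequence along which $s_k^*$ converges to a given cluster point $(\alpha,\tilde\xi,\zeta)$. Since $d_k\to0$ by (9), we obtain $\alpha+\psi\tilde\xi+\psi_X\zeta=\lim g_k^*=0$.

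It remains to prove the three memberships in (8). We expand each $s_G^l$ according to the definition of $\tilde\partial_aG(x^l)$. Then $(s_k^*,\sum_l\lambda_l^ke_l)\in\mathbb R^{3n_x+1}$ becomes a convex combination $\sum_{i=1}^N\mu_i(\sigma_i,\hat e_i)$, in which each $\hat e_i$ is one of the gaps. By Lemma 3.1(c), each term comes with a point $z_i$ and a parameter $u_i\in\mathcal U$ such that

$$\begin{gathered}\sigma_i\in\partial C(z_i)\times\partial_xV(z_i,u_i)\times\partial P_X(z_i),\\ \|z_i-x_j\|\le L\sqrt{\hat e_i},\qquad V(z_i,u_i)\ge w_j-L\sqrt{\hat e_i}.\end{gathered}\tag{11}$$

By Carathéodory's theorem, a point in the convex hull of a subset of $\mathbb R^m$ is a convex combination of $m+1$ of its points. So we may take $N=3n_x+2$ in every iteration. All of $\mu_i,\sigma_i,z_i,u_i$ are bounded, and we pass to a subsequence along which they converge.

Terms with $\mu_i\to0$ do not contribute to $\lim s_k^*$. For every other term, $\mu_i\hat e_i\le\sum_l\lambda_l^ke_l\le\delta_k\to0$ forces $\hat e_i\to0$. By (11), then $z_i\to\bar x$ and $V(\bar x,\lim u_i)\ge\tilde G$. Hence (S2) gives

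$$\lim\sigma_i\in\partial C(\bar x)\times D(\bar x,\tilde G)\times\partial P_X(\bar x).$$

This set is convex, so it contains $(\alpha,\tilde\xi,\zeta)$. □

The two claims prove the theorem. □

**Remark 3.1** The subsequences that define the output in [10, (23)–(25)] are output sequences. In Case 2, they satisfy $\phi_k(x^k)\to f_a(x_j)$. In Case 3, they satisfy $\phi_k(x^k)\to f_a(\bar x)\ge f(\bar x)=\lim f_a(x_j)$. Since $\delta_k\ge0$, both conditions imply $\delta_k\to0$. The tolerance reported in [10] is $\lim\epsilon_j$, which is at least our $\epsilon_G$ for $\psi\ge1$.

## 4 Outer Approximation with Inexact Values and Subgradients

The OA method accepts any subproblem solver with the following property, which is [10, Assumption 5.1]. We write $N(X,x)=\{\zeta\mid\zeta^T(z-x)\le0\ \forall z\in X\}$ for the normal cone.

**Assumption 4.1** Solving $NLP(y_K)$ or $F(y_K)$ returns $x_K\in X$, numbers $\tilde G_K$, $\epsilon_G^K$ and vectors $\alpha_K,\tilde\xi_K,\zeta_K$ such that, for some $\psi,\psi_X>0$,

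$$0\le G(x_K,y_K)-\tilde G_K\le\epsilon_G^K,\tag{12a}$$

$$\alpha_K\in\partial_xC(x_K,y_K),\qquad\tilde G_K+\tilde\xi_K^T(\cdot-x_K)\le G(\cdot,y_K),\tag{12b}$$

$$\zeta_K\in N(X,x_K),\qquad\alpha_K+\psi\tilde\xi_K+\psi_X\zeta_K=0.\tag{12c}$$

For $F(y_K)$, these conditions are read with $C\equiv0$ and $\psi=1$, so that $\alpha_K=0$. A feasible problem $NLP(y_K)$ can be solved with $\tilde G_K=0$.

### 4.1 Algorithm

The cutting planes of iteration $K$ are

$$\begin{aligned}\ell_K^C(x,y)&=C(x_K,y_K)+\alpha_K^T(x-x_K)+\beta_K^T(y-y_K),\\ \ell_K^G(x,y)&=\tilde G_K+\tilde\xi_K^T(x-x_K)+\tilde\eta_K^T(y-y_K).\end{aligned}$$

As in [10, (36)–(37)], the vectors $\beta_K$ and $\tilde\eta_K$ are required to satisfy

$$\ell_K^C\le C\quad\text{and}\quad\ell_K^G\le G\qquad\text{on }X\times Y_{\mathbb Z}.\tag{13}$$

**Algorithm 1** (OA method [10, Algorithm 1]) Fix $\epsilon_{oa}>0$ and $y_1\in Y_{\mathbb Z}$. For $K=1,2,\dots$:

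1. Solve $NLP(y_K)$. If $\tilde G_K=0$, call $K$ *accepted* and go to Step 3.
2. Solve $F(y_K)$. If $\tilde G_K>0$, call $K$ *rejected*. Otherwise solve $NLP(y_K)$ with $\tilde G_K=0$ enforced, and call $K$ accepted.
3. From the last output, form $\ell_K^G$ and, if $K$ is accepted, $\ell_K^C$, subject to (13).
4. Let $\Theta^K$ be the least value $C(x_J,y_J)$ over accepted $J\le K$, or $\infty$ if there is none. Minimize $\theta$ over $(x,y,\theta)\in X\times Y_{\mathbb Z}\times\mathbb R$ subject to
$$\theta\le\Theta^K-\epsilon_{oa},\qquad\ell_J^G(x,y)\le0\ \ (J\le K),\qquad\ell_J^C(x,y)\le\theta\ \ (J\le K\text{ accepted}).\tag{14}$$
5. If (14) is feasible, take $y_{K+1}$ from a solution, or from any feasible point if $\Theta^K=\infty$. Otherwise stop. On stopping, report infeasibility if $\Theta^K=\infty$, and else return an accepted iterate $(x_{K^*},y_{K^*})$ of value $\Theta^K$.

### 4.2 Cutting Planes from the Bundle Method

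We check that the bundle method supplies what Algorithm 1 requires. For the integer variables, [10, Sect. 4] extends the subgradients at each $x^l$ to joint subgradients. This provides vectors $s_{C,y}^l$, $s_{G,y}^l$ such that, for all $(x,y)\in X\times Y_{\mathbb Z}$,

$$\begin{aligned}C(x^l,y_K)+(s_C^l)^T(x-x^l)+(s_{C,y}^l)^T(y-y_K)&\le C(x,y),\\ V(x^l,y_K,u_{x^l})+(s_G^l)^T(x-x^l)+(s_{G,y}^l)^T(y-y_K)&\le G(x,y).\end{aligned}\tag{15}$$

The next statement is argued informally in [10]. We prove it to keep the presentation self-contained.

**Proposition 4.1** *Let Assumption 2.1 hold. Fix $y_K$, $\psi$, a starting point $x_1\in X$ and its precision $\epsilon_1$. For all sufficiently large $\psi_X$, the set $\Omega$ is bounded, and every output of Algorithm 2 satisfies $x_K:=\bar x\in X$ and (12). If (15) holds for all planes, then there are $\beta_K,\tilde\eta_K$ with (13).*

*Proof* The convex function $C+\psi G$ has an affine minorant, and $P_X(x)-\|x\|_1$ is bounded below. So $f$ is coercive for large $\psi_X$. Moreover, $f$ is nondecreasing in $\psi_X$, while $f_a(x_1)\le C(x_1)+\psi G(x_1)+\epsilon_1$. Hence $\Omega$ lies in one fixed compact set for all large $\psi_X$, and Theorem 3.1 applies.

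By (8) and (S1), $\psi_X\|\zeta\|=\|\alpha+\psi\tilde\xi\|$ is bounded independently of $\psi_X$. Outside $X$, every subgradient of $P_X$ has an entry $\pm1$. So $\bar x\in X$ for large $\psi_X$. Then $\zeta\in N(X,\bar x)$, because $P_X$ vanishes on $X$. The rest of (12) follows from Theorem 3.1 and (S3).

In the second line of (15), replace $V(x^l,y_K,u_{x^l})$ by $w_j$ and $x-x^l$ by $x-x_j$. By Lemma 3.1, the left side grows by at most a constant times $\sqrt{e_l}$. We average with the weights $\lambda_l^k$ and use $\sum_l\lambda_l^k\sqrt{e_l}\le\sqrt{\delta_k}$. Since $X$ is bounded, the vectors $\eta=\sum_l\lambda_l^ks_{G,y}^l$ satisfy the finite linear system

$$\eta^T(y-y_K)\le\min_{x\in X}\big[G(x,y)-\tilde G-\tilde\xi^T(x-\bar x)\big],\qquad y\in Y_{\mathbb Z},$$

up to an error that tends to $0$ along the subsequence defining the output. Any cluster point of these vectors is therefore a valid $\tilde\eta_K$. The system has a solution even if there is no cluster point: by Farkas' lemma, an infeasible finite linear system stays infeasible under small changes of its right-hand side. The same argument, with the local Lipschitz continuity of $C$, gives $\beta_K$. □

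As noted in [10], $\tilde G_K=0$ can then always be enforced. The bundle method returns $\tilde G_K\ge0$, and replacing $(\tilde G_K,\epsilon_G^K)$ by $(0,\epsilon_G^K+\tilde G_K)$ preserves (12) and (13). This gives the last requirement of Assumption 4.1 and realizes Step 2.

### 4.3 Finite Convergence

A point in $X\times Y_{\mathbb Z}$ is *$\epsilon$-feasible* if $G\le\epsilon$ there. It is *$\epsilon_{oa}$-optimal* if no feasible point of (P) improves its objective value by more than $\epsilon_{oa}$. The following result is [10, Theorem 5.1]. As there, an iteration includes the solution of its subproblems, whose output may be a limit.

**Theorem 4.1** *Under Assumption 4.1 and with cutting planes satisfying (13), Algorithm 1 stops after at most $|Y_{\mathbb Z}|$ iterations. If (P) is feasible, it returns an $\epsilon_G^{K^*}$-feasible and $\epsilon_{oa}$-optimal point. If (P) is infeasible, it returns such a point or reports infeasibility.*

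*Proof* Suppose that $(x,y_J,\theta)$ with $x\in X$ satisfies (14) for some $J\le K$. Then (12c) and $\ell_J^G(x,y_J)\le0$ give

$$\alpha_J^T(x-x_J)\ \ge\ -\psi\,\tilde\xi_J^T(x-x_J)\ \ge\ \psi\,\tilde G_J.$$

If $J$ is rejected, this reads $0\ge\tilde G_J>0$. If $J$ is accepted, it gives $\theta\ge\ell_J^C(x,y_J)\ge C(x_J,y_J)\ge\Theta^K$, contrary to (14). So no integer assignment is repeated, and the algorithm stops at some $K\le|Y_{\mathbb Z}|$.

Let $(x,y)$ be feasible for (P). By (13), the triple $(x,y,C(x,y))$ satisfies all cutting planes of the last master problem. That problem is infeasible, so $C(x,y)>\Theta^K-\epsilon_{oa}$. Hence $\Theta^K<\infty$ whenever (P) is feasible, and any returned point is $\epsilon_{oa}$-optimal. It is $\epsilon_G^{K^*}$-feasible by (12a), since $\tilde G_{K^*}=0$. □

## 5 Conclusion

Both theorems of [10] follow from elementary convex analysis. Convexity in the continuous decisions and the quadratic precision rule keep the proximity control parameter bounded. The gaps of the cutting planes then control the origin of the aggregate subgradients. The argument uses convexity in (10), so it does not replace the analysis of [9, 13] for non-convex functions.

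## Appendix A. Algorithm: The Bundle Method

**Algorithm 2** (Adaptive bundle method [10, Algorithm 2] with stopping tolerance $0$)

Fix $0<\gamma<\Gamma<1$, $\gamma<\tilde\gamma<1$, $0<q<T$, $0<\nu<T-q$ and $c,\epsilon'',\epsilon_1>0$. Choose $x_1$, a symmetric $Q_1$ with $\|Q_1\|\le q$, and $\tau_1^\#>0$ with $Q_1+\tau_1^\#I\succ0$. Evaluate $f_a(x_1)$ with precision $\epsilon_1$ and set $j=1$.

1. *Start of an inner loop.* Form $m_0$ at $x^0=x_j$. Set $k=1$ and $\tau_1=\tau_j^\#$.
2. *Trial step.* Compute $x^k$ from (5) and $g_k^*$, $s_k^*$ from (6). Stop if $g_k^*=0$.
3. *Evaluation.* Compute $f_a(x^k)$ with precision $\epsilon''\|d_k\|^2$. If $\rho_k<\gamma$, go to Step 5.
4. *Serious step.* Set $x_{j+1}=x^k$ and choose a symmetric $Q_{j+1}$ with $\|Q_{j+1}\|\le q$. Let $\tau=\tau_k/2$ if $\rho_k\ge\Gamma$, and $\tau=\tau_k$ otherwise. If necessary, increase $\tau$ so that $Q_{j+1}+\tau I\succ\nu I$. Set $\tau_{j+1}^\#=\min\{\tau,T\}$, increase $j$ and go to Step 1.
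5. *Null step.* Form $m_k$ with a downshift satisfying (3). Set $\tau_{k+1}=2\tau_k$ if $\tilde\rho_k\ge\tilde\gamma$, and $\tau_{k+1}=\tau_k$ otherwise. Increase $k$ and go to Step 2.
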